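# A Short Proof of the Linear Programming Theorem for Misreporting Fraud in Benefits Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benefits programs use audits to discourage users from claiming more aid than they are owed. Jalota, Tsao and Pavone model this as a game and show that one linear program computes the Stackelberg equilibria with the largest excess payments. We give a short, self-contained proof of their theorem under the same assumptions: finitely many types, no audit budget, a positive audit cost, a fine at least as large as that cost, and ties broken against auditing. The proof uses two changes of strategy. In the first, one type retracts an unprofitable misreport. In the second, all types imitate a profitable change of report with the same small probability. This replaces the case analysis of the original proof and avoids its passage through Bayesian persuasion. Under the same assumptions, the argument also recovers their persuasion theorem and characterizes all Stackelberg equilibria.

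## 1 Introduction

Food assistance and transit subsidies are awarded on the basis of what applicants say about themselves. An administrator can check a claim and fine a false one, but checking is expensive. Users who anticipate this can overstate their needs, as long as they do so rarely enough that an audit does not pay for itself.

Jalota, Tsao and Pavone (2024), henceforth JTP, determine how much fraud survives in such a game. Their main theorem concerns the linear program that maximizes expected payments over the reporting strategies that provoke no audit. It says that every optimal solution is a Stackelberg equilibrium and that no equilibrium has larger excess payments.

The difficulty is that the program maximizes an average over types, whereas an equilibrium must withstand a deviation by each type separately. A type's truthful reports give cover to the other types that impersonate it. If it reports truthfully less often, those types may be audited. A profitable deviation can therefore leave the feasible region, so it does not immediately contradict optimality. Our proof repairs such a deviation by having every type join in.

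**Our Contributions:** Throughout, we consider JTP's finite, budget-unconstrained game with audit cost $c>0$, fine $k\ge c$, and their convention that an indifferent administrator does not audit.

1. *A Short Proof:* We derive JTP's main theorem in full from two elementary lemmas, using no outside result on games or linear programming. If one type gains by replacing a report $r$ with a report $s$, we let all types make that replacement with the same small probability. The no-audit constraint at $r$ is then merely rescaled, so it still holds, whoever was sending $r$.

2. *Consequences:* The same lemmas give JTP's description of the Bayesian persuasion equilibria. Their proofs also give a necessary and sufficient condition for a strategy to be a Stackelberg equilibrium.

Appendix A compares the two arguments, and Appendix B contains all proofs. The whole proof of the main theorem is in Appendices B.1–B.3.

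## 2 Related Literature

The model, the linear program, Theorem 1 and Corollary 1 are due to JTP, and theirs is the only earlier proof we know. We use three ideas from it: tracking the administrator's surplus from auditing each report, moving misreports back to the truth, and observing that a binding no-audit constraint blocks further overreporting. Unlike JTP, we perturb all types proportionally, which removes the need to decide which type to move.

That perturbation has a precedent in Bayesian persuasion. Kamenica and Gentzkow (2011) give conditions under which an optimal signal leaves the receiver indifferent between actions. The underlying idea is that a strict preference leaves room to pool in some probability from a less favorable signal. We use this pooling idea to rule out deviations by individual types.

The relation between ex ante optimality and the incentives of an informed sender is also studied by Koessler and Skreta (2023). Their informed designer chooses a whole disclosure mechanism, whereas a type here controls only its own reports. In the audit games of Blocki et al. (2013) and Das, Yu and Zhang (2026), the auditor commits first. The latter work finds a threshold structure in the agents' best responses. Corollary 2 is a threshold statement for the opposite order of commitment.

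## 3 Model and Preliminaries

This section recalls JTP's game: its parameters (Section 3.1), payoffs (Section 3.2), measure of fraud (Section 3.3) and equilibria (Section 3.4).

### 3.1 Audit Game Parameters

A user has a private type $m$ in a finite set $\mathcal S$, drawn with probability $q_m>0$. Type $m$ is entitled to $f(m)\ge0$ credits, and different types may have equal entitlements. The user sends a report $s\in\mathcal S$, which the administrator may audit at cost $c>0$. An unaudited or truthful user receives $f(s)$. A user caught misreporting receives $\min\{f(s),f(m)\}$ and pays a fine $k\ge c$.

Writing $[x]_+=\max\{x,0\}$, an audit thus transfers

$$g(m,s):=\mathbb I_{[s\ne m]}\bigl(k+[f(s)-f(m)]_+\bigr)$$

from the user to the administrator.

### 3.2 Player Strategies and Payoffs

A reporting strategy $\pi$ gives each type $m$ a distribution $\pi(\cdot|m)$ on $\mathcal S$. Let $\Pi$ be the set of these strategies. We say that $m$ *sends* $s$ if $\pi(s|m)>0$, and that $\pi$ *underreports* if some type $m$ sends a report $s$ with $f(s)<f(m)$.

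An audit strategy $\sigma$ gives each report an audit probability $\sigma(s)$. The administrator's expected utility is

$$-V(\pi)+\sum_s\sigma(s)G_s(\pi),$$

where the expected claim $V$ and the audit surplus $G_s$ are

$$V(\pi):=\sum_{m,s}q_m\pi(s|m)f(s),\qquad G_s(\pi):=\sum_m q_m\pi(s|m)\bigl(g(m,s)-c\bigr).\tag{1}$$

As in JTP (Remark 1), ties are broken against auditing, including at reports that nobody sends. The administrator's best response is therefore

$$\sigma_\pi(s)=\mathbb I_{[G_s(\pi)>0]}.$$

Against this response, the payoff of type $m$ from report $s$ and its expected utility are

$$u_\pi(m,s):=f(s)-\sigma_\pi(s)g(m,s),\qquad U_m(\pi):=\sum_s\pi(s|m)\,u_\pi(m,s).\tag{2}$$

Two facts follow directly from these formulas and $k\ge c>0$.

- **(F1)** The coefficient $g(m,s)-c$ is negative if $s=m$, nonnegative if $s\ne m$, and positive if $f(s)>f(m)$.
- **(F2)** We have $u_\pi(m,s)\le f(s)$, with equality if $s=m$ or $s$ is unaudited. If $s\ne m$ is audited, then $u_\pi(m,s)<f(m)$.

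### 3.3 Misreporting Fraud as Excess Payments

The excess payment $\mathcal E$ is the expected positive part of the user's payoff minus the user's entitlement. An audited user never receives more than the entitlement, so

$$\mathcal E(\pi,\sigma)=\sum_{m,s}q_m\pi(s|m)\bigl(1-\sigma(s)\bigr)[f(s)-f(m)]_+ .$$

In particular, with $\bar f:=\sum_m q_mf(m)$,

$$\mathcal E(\pi,0)=V(\pi)-\bar f\qquad\text{if $\pi$ does not underreport.}\tag{3}$$

### 3.4 Equilibrium Notions

A *deviation* of type $m$ from $\pi$ is a strategy $\hat\pi$ that agrees with $\pi$ for all other types. It is *profitable* if $U_m(\hat\pi)>U_m(\pi)$. By (2), this comparison includes the administrator's response to the deviation.

**Definition 1 (Stackelberg Equilibria).** The profile $(\pi,\sigma_\pi)$ is a Stackelberg equilibrium if no type has a profitable deviation.

**Definition 2 (Bayesian Persuasion Equilibria).** The profile $(\pi,\sigma_\pi)$ is a Bayesian persuasion equilibrium if $\pi$ maximizes $\sum_m q_mU_m$ over $\Pi$.

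These are JTP's Definitions 2 and 3 with their tie-breaking convention written in.

## 4 Equilibrium Analysis

We state the results in Section 4.1, present the two lemmas behind them in Section 4.2, and comment on the assumptions in Section 4.3.

### 4.1 Main Results

JTP's linear program is

$$\mathcal L_{c,k}:\qquad \max_{\pi\in\Pi}\ V(\pi)\quad\text{s.t.}\quad G_s(\pi)\le0\ \text{ for all }s\in\mathcal S.$$

The words *feasible* and *optimal* refer to this program, and $\mathrm{OPT}$ denotes its value. A strategy $\pi$ is feasible exactly when $\sigma_\pi=0$, and hence

$$V(\pi)=\sum_m q_mU_m(\pi)\qquad\text{if $\pi$ is feasible.}\tag{4}$$

**Theorem 1 (Least-Favorable Stackelberg Equilibria; JTP, Theorem 1).** *In the game of Section 3, with $c>0$ and $k\ge c$, the program $\mathcal L_{c,k}$ has an optimal solution, and the following hold.*

1. *For every optimal $\pi$, the profile $(\pi,0)$ is a Stackelberg equilibrium.*
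2. *Every Stackelberg equilibrium $(\pi,\sigma_\pi)$ has $\sigma_\pi=0$ and satisfies $\mathcal E(\pi,\sigma_\pi)\le\mathrm{OPT}-\bar f$, with equality if and only if $\pi$ is optimal.*

*Thus the bound is tight, and the optimal solutions give exactly the equilibria with the largest excess payments.*

JTP reach this theorem through the following statement. Our proof does not need it, but yields it as a consequence.

**Corollary 1 (Bayesian Persuasion; JTP, Theorem 2 and Lemma 1).** *Under the assumptions of Theorem 1, the Bayesian persuasion equilibria are the profiles $(\pi,0)$ with $\pi$ optimal. They therefore coincide with the Stackelberg equilibria that have the largest excess payments.*

The argument also identifies the remaining Stackelberg equilibria.

**Corollary 2 (All Stackelberg Equilibria).** *Under the assumptions of Theorem 1, $(\pi,\sigma_\pi)$ is a Stackelberg equilibrium if and only if $\pi$ is feasible, does not underreport, and satisfies*

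$$G_s(\pi)=0\quad\text{whenever }f(s)>\min\{f(r):\text{some type sends }r\}.\tag{5}$$

Theorem 1 is proved in Appendix B.1, and the corollaries in Appendices B.4 and B.5.

### 4.2 Key Ideas for Establishing Theorem 1

*Ingredient (i):* A type *retracts* a misreport by moving all the probability it places on that report to its truthful report. This raises no audit surplus, so it hurts no other type. One lemma therefore serves for both equilibria and optimal solutions.

**Lemma 1 (Retraction).** *If $\pi$ is infeasible or underreports, then some type has a profitable retraction $\pi'$. It satisfies $G_t(\pi')\le G_t(\pi)$ for every report $t$ and $U_\ell(\pi')\ge U_\ell(\pi)$ for every type $\ell$.*

*Ingredient (ii):* If there are no audits and no underreports, a type can gain only by shifting probability from some report $r$ to a more valuable report $s$ whose constraint is slack. Now let all types redirect the same small fraction of their reports $r$ to $s$. The administrator's posterior after $r$ is unchanged, and the slack at $s$ absorbs the new reports.

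**Lemma 2 (Imitation).** *Suppose that $\pi$ is feasible and does not underreport. If some type has a profitable deviation, then $\pi$ is not optimal.*

The lemmas are proved in Appendices B.2 and B.3.

### 4.3 Discussion

**Remark 1 (Variable Fines).** The size of the fine enters the proofs only through (F1) and (F2). The results therefore also hold for fines $k_{m,s}\ge c$ that depend on the type and the report. JTP (Section 3.5) mention variable fines without giving details.

**Remark 2 (Tie-Breaking).** The bound in Theorem 1 persists if the administrator may use any best response $\sigma$ at the equilibrium itself, with deviations evaluated as before. Since $\sigma\ge\sigma_\pi$ pointwise, replacing $\sigma$ by $\sigma_\pi$ lowers neither the excess payments nor any type's utility. The resulting profile is thus an equilibrium in the sense of Definition 1, and the bound applies to it.

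## 5 Conclusion and Future Work

We proved JTP's theorem for the budget-unconstrained audit game from two observations. Retracting a misreport hurts no other type, and a proportional change of report by all types preserves the constraint at the report they leave. A natural next question is whether a similar argument helps with JTP's random audit costs. There, audit probabilities vary continuously with the posterior, so even a small change at the destination report can be costly.

## Appendix A: Additional Comparison to the Original Proof

JTP's proof occupies their Appendices B.1–B.5. It first identifies the optimal solutions with the persuasion equilibria, and then shows that these are Stackelberg equilibria. It constructs six transfers of probability, whereas ours constructs two.

| Task | JTP | This paper |
|---|---|---|
| Exclude audits in the persuasion game | A three-step transfer argument (their Lemma 2) | Not needed for Theorem 1 |
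| Exclude underreports at an optimum, and audits and underreports at an equilibrium | Three separate transfers (their Lemma 3, Observation 3, and the end of Appendix B.5) | One retraction |
| Exploit a slack constraint | Two transfers, with three cases according to who sends the deviator's lowest report | One proportional transfer, with no cases |
| Handle an arbitrary deviation | Report-by-report bounds, split by the sign of the change and the kind of report | One inequality, which yields a single pair $(r,s)$ |

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Truthful reporting is feasible by (F1), and the feasible set is compact, so an optimal solution exists.

Let $\pi$ be optimal. If it underreported, Lemma 1 would give a feasible strategy with a larger value of $V$, by (4). So $\pi$ does not underreport, and by Lemma 2 no type has a profitable deviation. This proves part 1.

Now let $(\pi,\sigma_\pi)$ be any Stackelberg equilibrium. By Lemma 1, $\pi$ is feasible and does not underreport. Hence $\sigma_\pi=0$, and (3) gives

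$$\mathcal E(\pi,\sigma_\pi)=V(\pi)-\bar f\le\mathrm{OPT}-\bar f,$$

with equality exactly when $\pi$ is optimal. This proves part 2. ∎

### B.2 Proof of Lemma 1

Some type $m$ sends a report $s\ne m$ with $u_\pi(m,s)<f(m)$. Indeed, any underreport has this property by (F2). If instead $G_s(\pi)>0$ for some $s$, then by (F1) some type $m\ne s$ sends the audited report $s$, and (F2) applies again.

Let $\pi'$ result from $m$ retracting $s$. By (F1), $G_s$ does not increase and $G_m$ decreases. The other surpluses are unchanged. Thus $\sigma_{\pi'}\le\sigma_\pi$, and so $u_{\pi'}\ge u_\pi$ pointwise. Consequently no other type loses, and type $m$ gains at least

$$\pi(s|m)\bigl(f(m)-u_\pi(m,s)\bigr)>0.\qquad∎$$

### B.3 Proof of Lemma 2

*Step 1: Finding the change of report.* Let $\hat\pi$ be a profitable deviation of type $m$. Write $\delta_t:=\hat\pi(t|m)-\pi(t|m)$ and $\hat u(t):=u_{\hat\pi}(m,t)$. The probability $\min\{\pi(t|m),\hat\pi(t|m)\}$ that stays on report $t$ earns $f(t)$ before the deviation and at most $f(t)$ after it. Dropping its contribution gives

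$$0<U_m(\hat\pi)-U_m(\pi)\le\sum_t[\delta_t]_+\,\hat u(t)-\sum_t[-\delta_t]_+\,f(t).$$

Since $\sum_t\delta_t=0$, the two sums have the same total weight. So there are reports $s$ and $r$ with $\delta_s>0>\delta_r$ and $\hat u(s)>f(r)$. Type $m$ sends $r$ under $\pi$, and $\pi$ does not underreport, so

$$f(s)\ge\hat u(s)>f(r)\ge f(m).$$

By (F2), the misreport $s$ is unaudited under $\hat\pi$. By (F1), the added probability $\delta_s$ strictly raised its surplus. Therefore $G_s(\pi)<G_s(\hat\pi)\le0$. We have found $r$ and $s$ with

$$\pi(r|m)>0,\qquad f(s)>f(r),\qquad G_s(\pi)<0.\tag{6}$$

*Step 2: Letting every type make the change.* For $\varepsilon\in(0,1)$ and every type $\ell$, set

$$\pi^\varepsilon(r|\ell):=(1-\varepsilon)\pi(r|\ell),\qquad \pi^\varepsilon(s|\ell):=\pi(s|\ell)+\varepsilon\,\pi(r|\ell),$$

and keep the other entries of $\pi$. Then

$$G_r(\pi^\varepsilon)=(1-\varepsilon)G_r(\pi)\le0.$$

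For small $\varepsilon$ we also have $G_s(\pi^\varepsilon)<0$ by (6), and no other surplus changes. Hence $\pi^\varepsilon$ is feasible, and

$$V(\pi^\varepsilon)-V(\pi)=\varepsilon\bigl(f(s)-f(r)\bigr)\sum_\ell q_\ell\,\pi(r|\ell)>0.$$

So $\pi$ is not optimal. ∎

### B.4 Proof of Corollary 1

Starting from an infeasible $\pi$, apply Lemma 1 until the strategy is feasible. The process ends, because each retraction reduces the number of pairs $(m,s)$ with $s\ne m$ and $\pi(s|m)>0$. Each step strictly increases $\sum_m q_mU_m$, so (4) gives $\sum_m q_mU_m(\pi)<\mathrm{OPT}$.

On feasible strategies, $\sum_m q_mU_m$ equals $V$. Its maximizers over $\Pi$ are therefore exactly the optimal solutions of $\mathcal L_{c,k}$. The last assertion follows from Theorem 1. ∎

### B.5 Proof of Corollary 2

Suppose that $\pi$ satisfies the three conditions. By Step 1 of Appendix B.3, a profitable deviation would give (6), which contradicts (5). So $(\pi,\sigma_\pi)$ is an equilibrium.

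Conversely, an equilibrium strategy $\pi$ is feasible and does not underreport, by Lemma 1. If (5) fails, then (6) holds for some $m$, $r$ and $s$. Let type $m$ alone move a small probability $\varepsilon>0$ from $r$ to $s$. Report $s$ stays unaudited. Report $r$ is either truthful for $m$ or, by (F1), stays unaudited. The other reports are unaffected. Every report $t$ thus still pays $f(t)$ to type $m$, which gains $\varepsilon(f(s)-f(r))>0$. This contradicts equilibrium. ∎
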